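\documentclass[conference,a4paper]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Qc}{\mathcal{Q}}

\begin{document}
\sloppy

\title{Optimal and Near-Optimal Upload Cost for Capacity-Achieving PIR from Uncoded Storage Constrained Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In storage constrained private information retrieval (SC-PIR), each of $N$ databases holds an uncoded fraction $t/N$ of a library of $K$ messages. Known capacity-achieving designs run a separate retrieval scheme on each group of $t$ databases, so a database in many groups receives many queries. We show that one short query can serve all of these groups. We consider integer $t\ge2$, $K\ge3$, zero error and expected download cost. In this setting, every capacity-achieving scheme uploads at least $(K-1)\log t$ bits to each database. Using placements built from lines of finite affine planes, we meet this bound exactly whenever $N\ge t(t-1)$. A second scheme comes within $K-1+\log t$ bits per database for every $N$. The cyclic design of Woolsey, Chen and Ji, with independent queries, needs at least $t$ times the bound. The bound is not always attainable: no scheme meets it when $t<N<3\lceil t/2\rceil$. For prime $t$, within a class of affine schemes that contains our first scheme, it is attainable if and only if $t$ divides $N$ or $N\ge t(t-1)$.
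\end{abstract}

\section{Introduction}
Private information retrieval (PIR) \cite{chor} lets a user fetch one of $K$ messages, each of $L$ bits, from $N$ non-colluding databases while hiding its index from each of them. Sun and Jafar \cite{sun} found the best download rate for Full Storage PIR (FS-PIR). In Storage Constrained PIR (SC-PIR), a database holds only $\mu KL$ uncoded bits. For integer $t=\mu N$, Attia \emph{et al.} \cite{attia} proved that the capacity is
\begin{equation}\label{eq:cap}
C=\left(1+t^{-1}+\cdots+t^{-(K-1)}\right)^{-1}.
\end{equation}
Their scheme uses the coded caching placement, in which all $t$-subsets of databases store a sub-message.

Woolsey, Chen and Ji \cite{woolsey} observed that it suffices to run an FS-PIR scheme on each member of a much smaller family of groups. They used disjoint groups when $t\mid N$, and the $N$ cyclic intervals of length $t$ otherwise. They also suggested using the FS-PIR code of Tian, Sun and Chen \cite{tian} on each group, which gives $L=N(t-1)$ \cite{woolsey2}. Zhu \emph{et al.} \cite{zhu} lowered this to $N(t-1)/\gcd(N,t)$, and placements from combinatorial designs were studied in \cite{shri}.

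Overlapping groups have a cost on the uplink. On $t$ databases, the code of \cite{tian} sends each database
\[
U_0\triangleq(K-1)\log t
\]
bits, which was shown there to be optimal among capacity-achieving decomposable codes. Queries of $K\log t$ bits appear earlier in \cite{bep}. The SC-PIR designs above query the groups independently, so a database in $d$ groups receives at least $dU_0$ bits. The cyclic placement has $d=t$. When $t\nmid N$ some overlap is unavoidable, and when $N=t+1$ every capacity-achieving placement has $d=t$. To our knowledge, the minimum upload cost of SC-PIR has not been determined for any $t\nmid N$.

In this paper, each database receives a single query and converts it locally into one FS-PIR query per group. This is an instance of share conversion, which was introduced in \cite{cdi} and applied to PIR in \cite{biko}. The queries of our first scheme are Shamir shares \cite{shamir} over an extension field. Conversion at no extra cost turns out to depend on the geometry of the placement, which plays no role in the sufficient conditions for capacity in \cite{woolsey}.

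\paragraph*{Our Contributions}
All results concern zero-error schemes with uncoded storage, integer $t\ge2$ and $K\ge3$, whose expected download meets (\ref{eq:cap}).
\begin{enumerate}
\item We prove that the minimum total upload is exactly $NU_0$ whenever $N\ge t(t-1)$, and for many smaller $N$ when $t$ is composite (Theorem~\ref{th:exact}). The converse allows non-linear answers and message-dependent placements (Theorem~\ref{th:conv}).
\item For every $N\ge t$, we give a scheme that uploads at most $U_0+K-1+\log t$ bits to each database (Theorem~\ref{th:near}). Both schemes have the message size $N(t-1)/\gcd(N,t)$ of \cite{zhu}.
\item We show that no scheme attains $NU_0$ when $t<N<3\lceil t/2\rceil$. For $t\ge3$ and $t\nmid N$, no scheme attains it on the cyclic or coded caching placement, however large $N$ is (Theorem~\ref{th:obst}).
\item For prime $t$ and affine schemes (Definition~\ref{def:aff}), we show that the threshold $t(t-1)$ is exact. Below it, unless $t\mid N$, the excess upload grows at least linearly in $K$ (Theorem~\ref{th:aff}).
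\end{enumerate}

\paragraph*{Notation Convention}
Logarithms are to base $2$, $[n]=\{1,\ldots,n\}$, and $e_k$ is the unit vector in coordinate $k$. We put $g=\gcd(N,t)$ and $t'=t/g$.

\section{Problem Formulation}
The messages $W_1,\ldots,W_K$ consist of $KL$ independent uniform bits. Database $n$ stores a set $Z_n$ of at most $\mu KL$ of these bits. Unless stated otherwise, $K\ge3$ and $t=\mu N\in\{2,\ldots,N\}$.

To retrieve $W_\theta$, the user draws a finite-valued query tuple $Q^{[\theta]}=(Q_1,\ldots,Q_N)$ independently of the messages. We write $\Omega_\theta$ for its support. Database $n$ returns a binary string $A_n$, which is an arbitrary function of $(Q_n,Z_n)$ whose length is determined by $Q_n$. With $A^{[\theta]}=(A_1,\ldots,A_N)$, correctness means
\[
H(W_\theta\mid A^{[\theta]},Q^{[\theta]})=0.
\]
Privacy means that the distribution of each $Q_n$ does not depend on $\theta$. We write $\Qc_n$ for its support.

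As in \cite{tian,zhu}, $D$ is the expected number of downloaded bits, so $D\ge\sum_nH(A_n|Q_n)$. A scheme is \emph{capacity-achieving} if $L/D=C$. Its upload cost is
\[
U=\sum_{n=1}^NU_n,\qquad U_n=H(Q_n).
\]
Let $U^*$ be the infimum of $U$ over all capacity-achieving schemes, with any placement and any $L$. Our schemes have uniform queries. Hence every result also holds for the measure $U_n=\log|\Qc_n|$ used in \cite{tian}.

\section{The Proposed SC-PIR Scheme with Optimal Upload}\label{sec:exact}
We begin with an example, then isolate the property that makes it work, and then give the general scheme.

\subsection{An Example with $N=3$, $t=2$ and $K=3$}
\subsubsection{Storage Placement Scheme}
The messages are $A=(a_1,a_2,a_3)$, $B=(b_1,b_2,b_3)$ and $C=(c_1,c_2,c_3)$. The bits with subscripts $1$, $2$ and $3$ are stored at the groups $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$, respectively.

\subsubsection{PIR Scheme}
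A query is an element of $\F_4=\{0,1,\xi,\xi^2\}$, where $\xi^2=\xi+1$. The user sets $\beta=0$, $1$ or $\xi$ to request $A$, $B$ or $C$. It draws $\kappa\in\F_4$ uniformly and sends
\[
(Q_1,Q_2,Q_3)=(\kappa,\ \kappa+\beta,\ \kappa+\xi\beta).
\]
The answers are listed in Table~\ref{tab:1}. For instance, if $B$ is requested and $\kappa=1$, the queries are $(1,0,\xi^2)$. The user receives $a_1+b_1$, $b_2+c_2$, $a_1$, $c_2$ and $b_3$, which determine $B$.

\begin{table}[h]
\centering
\caption{Answers for $N=3$, $t=2$, $K=3$}\label{tab:1}
\begin{tabular}{|c|c|c|c|}
\hline
Query & DB1 & DB2 & DB3\\ \hline
$0$ & -- & $a_1$ & $a_2$\\
    & -- & -- & $a_3$\\ \hline
$1$ & $a_1+b_1$ & $b_1$ & $a_2+b_2+c_2$\\
    & $b_2+c_2$ & $a_3+c_3$ & $c_3$\\ \hline
$\xi$ & $a_1+c_1$ & $c_1$ & $b_2$\\
    & $a_2+b_2$ & $b_3+c_3$ & $a_3+b_3+c_3$\\ \hline
$\xi^2$ & $b_1+c_1$ & $a_1+b_1+c_1$ & $c_2$\\
    & $a_2+c_2$ & $a_3+b_3$ & $b_3$\\ \hline
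\end{tabular}
\end{table}

\subsubsection{Achievable Rate and Upload Cost}
The table has $21$ nonempty entries, so $D=21/4$ and the rate is the capacity $4/7$. Each database receives $2$ bits. Independent queries for its two groups would take $4$ bits.

\subsubsection{Privacy Constraint}
Each query is uniform on $\F_4$ for all three values of $\beta$.

\subsection{The General Connection between Labels and SC-PIR}
A \emph{weighted placement} is a family of $t$-subsets $S\subseteq[N]$, called groups, with weights $w_S>0$ such that
\begin{equation}\label{eq:w}
\sum_{S\ni n}w_S=1\quad\text{for all }n\in[N].
\end{equation}
Summing over $n$ gives $\sum_Sw_S=N/t$.

\begin{definition}
An $(N,t)$ \emph{label system} consists of a weighted placement, private query distributions $Q^{[1]},\ldots,Q^{[K]}$, and functions $X^n_{S,k}$ on $\Qc_n$ for each group $S$, $n\in S$ and $k\in[K]$. For each $S$, $\theta$ and $(q_1,\ldots,q_N)\in\Omega_\theta$, the $t$ \emph{labels} $X^n_{S,k}(q_n)$, $n\in S$, must be all equal if $k\ne\theta$ and pairwise distinct if $k=\theta$.
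\end{definition}

The system is \emph{$t$-ary} if the labels of each group lie in a set of size $t$. The queries of \cite{tian} form a $t$-ary $(t,t)$ system. There, database $c\in\Z_t$ receives $y+ce_\theta$, where $y$ is a uniform zero-sum vector in $\Z_t^K$, and the labels are the coordinates of the query.

\begin{lemma}\label{lem:prob}
In a label system, for $J\subsetneq[K]$, each value of $(X^n_{S,k}(Q_n))_{k\in J}$ has probability at most $t^{-|J|}$. In particular, each query has probability at most $t^{-(K-1)}$, and $U_n\ge U_0$.
\end{lemma}
\begin{IEEEproof}
Fix $S$. The distribution $P_J$ of this vector does not depend on $\theta$, by privacy. Taking $\theta\notin J$ shows that it does not depend on $n\in S$ either. Now take $\theta\in J$ and a value $y$. The $t$ events that the vector of database $n$ equals $y$ are disjoint. Each implies that the common labels indexed by $J'=J\setminus\{\theta\}$ equal $y_{J'}$. Thus $tP_J(y)\le P_{J'}(y_{J'})$, and induction completes the proof.
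\end{IEEEproof}

The next theorem combines the methodology of \cite{woolsey} with the answer rule of \cite{tian}. It does not need independence between groups.

\begin{theorem}\label{th:conn}
Given a $t$-ary label system and a positive integer $\nu$ such that all $\nu w_S$ are integers, there is a capacity-achieving scheme with the same queries and $L=\nu(t-1)N/t$.
\end{theorem}
\begin{IEEEproof}
Cut the messages into $\nu N/t$ blocks, each containing $t-1$ bits of every message. Assign $\nu w_S$ blocks to group $S$. By (\ref{eq:w}), each database stores $\nu(t-1)K=\mu KL$ bits.

Identify the labels of $S$ with $\{0,\ldots,t-1\}$. In a block of $S$, call the bits $W_k[1],\ldots,W_k[t-1]$ and put $W_k[0]=0$. A database with labels $(x_1,\ldots,x_K)$ returns $\sum_kW_k[x_k]$ modulo $2$, and omits this bit if all $x_k$ are $0$. The $t$ sums are $W_\theta[0],\ldots,W_\theta[t-1]$, each plus one common term. Hence the user can decode.

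One bit is omitted exactly when the $K-1$ common labels are $0$. They are jointly uniform by Lemma~\ref{lem:prob}, so a block costs $t-t^{-(K-1)}=(t-1)/C$ bits on average.
\end{IEEEproof}

Systems with the same $t$ can be placed side by side on disjoint sets of databases. They can also be scaled.

\begin{lemma}\label{lem:scale}
For every positive integer $d$, a $t$-ary $(N,t)$ system yields a $dt$-ary $(dN,dt)$ system with the same weights. Each database is replaced by $d$ databases, each with an upload larger by $(K-1)\log d$.
\end{lemma}
\begin{IEEEproof}
Use the databases $[N]\times\Z_d$ and the groups $S\times\Z_d$. Run the given system and, independently, the $(d,d)$ system of \cite{tian}. Send $(n,c)$ the queries of both $n$ and $c$, and use pairs of labels.
\end{IEEEproof}

\subsection{General Achievable Scheme}
Let $s$ be a prime power and $1\le r<s$. We first build an $s$-ary $(s(s-1)+r,\,s)$ system. Let $E$ be the field with $s^{K-1}$ elements. Since $K\ge3$, we can fix $\xi\in E\setminus\F_s$.

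\subsubsection{Storage Placement Scheme}
Arrange $s(s-1)$ databases in a grid indexed by $(i,j)\in(\F_s\setminus\{0\})\times\F_s$, and call the other $r$ databases \emph{extra}. There are two kinds of groups.
\begin{itemize}
\item Each row of the grid is a group of weight $1-r/s$.
\item Each column, together with any one extra database, is a group of weight $1/s$.
\end{itemize}
A grid database lies in one row and $r$ column groups. An extra database lies in $s$ column groups. Hence (\ref{eq:w}) holds.

Give database $n=(i,j)$ the point $\lambda_n=i(\xi+j)\in E$, and give each extra database the point $\lambda_n=0$. Row $i$ is mapped onto $i\xi+\F_s$, and each group of column $j$ onto $\F_s(\xi+j)$. So every group is mapped bijectively onto a line. That is,
\begin{equation}\label{eq:line}
\lambda_n=\gamma_S+c_S(n)\,d_S\qquad(n\in S)
\end{equation}
for some $\gamma_S\in E$, nonzero $d_S\in E$ and bijection $c_S:S\to\F_s$.

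\subsubsection{PIR Scheme}
Let $\beta_2,\ldots,\beta_K$ be a basis of $E$ over $\F_s$, and let $\beta_1=0$. The user draws $\kappa\in E$ uniformly and sends
\[
Q_n=\kappa+\lambda_n\beta_\theta.
\]
Each query is uniform on $E$, so privacy holds. For each group $S\ni n$, database $n$ computes its labels $x_1,\ldots,x_K\in\F_s$ from
\[
\frac{Q_n}{d_S}=\sum_{k=2}^Kx_k\beta_k,\qquad x_1=c_S(n)-\sum_{k=2}^Kx_k.
\]
By (\ref{eq:line}), $Q_n/d_S=(\kappa+\gamma_S\beta_\theta)/d_S+c_S(n)\beta_\theta$, and the first term does not depend on $n$. Hence, for every $\theta$ including $\theta=1$, the label vector is $y+c_S(n)e_\theta$ with $y$ common to the group. This is a label system with upload $(K-1)\log s$ per database.

\subsubsection{Achievable Upload Cost}
Combining such systems gives the following result.

\begin{theorem}\label{th:exact}
Let $K\ge3$, and write $t'=s_1\cdots s_m$ as a product of powers of distinct primes. If
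\begin{equation}\label{eq:cond}
N/t\ge s_1+\cdots+s_m-1,
\end{equation}
and in particular if $t\mid N$ or $N\ge t(t-1)$, then
\[
U^*=N(K-1)\log t.
\]
This value is attained with $L=N(t-1)/g$.
\end{theorem}
\begin{IEEEproof}
The reduced denominator of $N/t$ is $t'$. By partial fractions, there are integers $1\le r_i<s_i$ such that
\[
z=\frac Nt-\sum_{i=1}^m\left(s_i-1+\frac{r_i}{s_i}\right)
\]
is an integer. If $m\ge1$, then $z>N/t-\sum_is_i\ge-1$. If $m=0$, then $z=N/t$. So $z\ge0$.

For each $i$, scale the system with parameters $(s_i,r_i)$ by $t/s_i$ using Lemma~\ref{lem:scale}. It then has group size $t$, upload $U_0$ per database, and $t(s_i-1+r_i/s_i)$ databases. Put $z$ copies of the $(t,t)$ system on the remaining databases. All weights are multiples of $1/t'$, so Theorem~\ref{th:conn} applies with $\nu=t'$.

Since $\sum_is_i\le t'\le t$, the inequality $N\ge t(t-1)$ implies (\ref{eq:cond}). The matching lower bound is Theorem~\ref{th:conv} below.
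\end{IEEEproof}

\section{The Proposed SC-PIR Scheme for Arbitrary $N$}
When $N$ is close to $t$, there is no room for a grid. We show that about one additional query bit per message is then enough.

\subsection{An Example with $N=4$ and $t=3$}
\subsubsection{Storage Placement Scheme}
Let $L=8$. Each of the four triples of databases stores two bits of every message.

\subsubsection{PIR Scheme}
For each message the user draws a pair $(u,\epsilon)\in\Z_3\times\{0,1\}$. The pairs are uniform subject to the $K$ bits $\epsilon$ having even parity. The pair of an undesired message is sent unchanged to all databases. The pair of the desired message is modified as in Table~\ref{tab:2}.

\begin{table}[h]
\centering
\caption{Pairs sent for the desired message, $N=4$, $t=3$}\label{tab:2}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & DB1 & DB2 & DB3 & DB4\\ \hline
$\epsilon=0$ & $(u,0)$ & $(u+1,0)$ & $(u+2,0)$ & $(u,1)$\\ \hline
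$\epsilon=1$ & $(u,1)$ & $(u-1,1)$ & $(u-2,1)$ & $(u,0)$\\ \hline
\end{tabular}
\end{table}

The group $\{1,2,3\}$ reads a received pair $(v,\delta)$ as the label $v$. For $j\in\{0,1,2\}$, the group without DB$(j+1)$ reads it as $v+j\delta$. In both rows, this gives DB4 exactly the label that DB$(j+1)$ would have had. Each database has $3\cdot6^{K-1}$ possible queries, against $27^{K-1}$ with independent copies of the code of \cite{tian}.

\subsection{General Achievable Scheme}
Let $1\le r<s$ be any integers. We build an $s$-ary $(s+r,s)$ system.

\subsubsection{Storage Placement Scheme}
Take $s$ \emph{base} databases indexed by $c\in\Z_s$ and $r$ \emph{extra} databases indexed by $i\in I=\{0,\ldots,r-1\}$. The base databases form a group of weight $r/s$. For each $j\in\Z_s$, a group $S_j$ of weight $1/s$ consists of all extra databases and the base databases $c\notin j+I$. Each base database lies in $s-r$ of the groups $S_j$, so (\ref{eq:w}) holds.

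\subsubsection{PIR Scheme}
Draw a uniform $u\in\Z_s^K$ and an independent uniform vector $\epsilon\in\{0,1\}^K$ of even weight. Let $\rho=(-1)^{\epsilon_\theta}$, and send
\begin{align*}
&(u+\rho c\,e_\theta,\ \epsilon)&&\text{to base database }c,\\
&(u+\rho i\,e_\theta,\ \epsilon\oplus e_\theta)&&\text{to extra database }i.
\end{align*}
For every $\theta$, a query $(v,\delta)$ is uniform subject to the parity of $\delta$, which is even at base databases and odd at extra ones. Hence privacy holds, and each database has $s(2s)^{K-1}$ queries.

The label vector is $v$ for the base group and $v+j\delta$ for $S_j$. Coordinates other than $\theta$ agree within each group. The labels of the base group in coordinate $\theta$ are clearly distinct. For $S_j$, the labels of base database $c$ and extra database $i$ in coordinate $\theta$ are
\[
(u_\theta+j\epsilon_\theta)+\rho c\quad\text{and}\quad(u_\theta+j\epsilon_\theta)+\rho(i+j),
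\]
because flipping $\epsilon_\theta$ adds $\rho$ to it. These are pairwise distinct since $c\notin j+I$.

\subsubsection{Achievable Upload Cost}
We obtain a bound for all $N$.

\begin{theorem}\label{th:near}
For $K\ge3$ and $2\le t\le N$, there is a capacity-achieving scheme with $L=N(t-1)/g$ in which
\[
U_n\le U_0+K-1+\log t'\quad\text{for all }n,
\]
and fewer than $2t$ databases have $U_n>U_0$. Consequently,
\[
1\le\frac{U^*}{NU_0}\le1+\frac1{\log t}+\frac1{K-1}.
\]
\end{theorem}
\begin{IEEEproof}
If $t\mid N$, use Theorem~\ref{th:exact}. Otherwise write $N=zt+g(t'+r)$ with $z\ge0$ and $1\le r<t'$. Scale the $(t'+r,t')$ system by $g$. It then has fewer than $2t$ databases, each with $t'(2t)^{K-1}$ queries. Add $z$ copies of the $(t,t)$ system and apply Theorem~\ref{th:conn} with $\nu=t'$. The lower bound is again Theorem~\ref{th:conv}.
\end{IEEEproof}

\section{Necessary Conditions to Achieve the Minimum Upload Cost}

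\subsection{A Lower Bound for All Schemes}
We analyze equality in the capacity converse, as was done in \cite{tian} for decomposable FS-PIR codes and in \cite{zhu} for linear SC-PIR schemes with a placement common to all messages. Step~1 below rederives the bound of \cite{attia} in the form we need.

\begin{theorem}\label{th:conv}
For $K\ge3$, the queries of every capacity-achieving scheme carry a label system, whose groups are the sets of databases at which the individual bits are stored. Hence $U_n\ge U_0$ for all $n$.
\end{theorem}
\begin{IEEEproof}
For a set $B$ of message bits, let $\overline B$ denote all other message bits, and define
\begin{gather*}
h_n(B)=H(A_n|Q_n,\overline B),\qquad\sigma(B)=\textstyle\sum_nh_n(B),\\
h^\theta(B)=H(A^{[\theta]}|Q^{[\theta]},\overline B).
\end{gather*}
By privacy, $h_n$ does not depend on $\theta$. Subadditivity of entropy and correctness give
\begin{equation}\label{eq:a}
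\sigma(B)\ge h^\theta(B)=|B\cap W_\theta|+h^\theta(B\setminus W_\theta).
\end{equation}
Let $B'=B\cup\{x\}$ for a bit $x\notin B$. Given $Q^{[\theta]}$ and $\overline{B'}$, all answers together carry at least as much information about $x$ as $A_n$ does. This reads
\begin{equation}\label{eq:b}
h^\theta(B')-h^\theta(B)\ge h_n(B')-h_n(B).
\end{equation}
The right side is zero if $x\notin Z_n$. Averaging over the $r(x)\ge1$ databases that store $x$ gives
\begin{equation}\label{eq:c}
h^\theta(B')-h^\theta(B)\ge\frac{\sigma(B')-\sigma(B)}{r(x)}.
\end{equation}

\emph{Step 1: every bit is stored $t$ times.}
For a list $J=(k_1,\ldots,k_m)$ of distinct messages, let $B_{J,i}$ be the set of their bits with $r(x)\le i$. We claim that
\[
\sigma(B_{J,i})\ge\Phi_J(i)\triangleq\sum_{j=1}^m\ \sum_{x\in W_{k_j}:\,r(x)\le i}r(x)^{1-j}.
\]
This is trivial for $m=0$. For $m\ge1$, let $\theta=k_1$ and $J'=(k_2,\ldots,k_m)$. Adding bits in order of increasing $r(x)$ in (\ref{eq:c}) gives
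\[
h^\theta(B_{J',i})\ge\sum_{l=1}^i\frac{\sigma(B_{J',l})-\sigma(B_{J',l-1})}{l}.
\]
Here $B_{J',0}$ is empty, and each $\sigma(B_{J',l})$ with $l\ge1$ has a positive total coefficient. By induction we may therefore replace it by $\Phi_{J'}(l)$. Then (\ref{eq:a}) proves the claim.

Take $i=N$ and average over all orderings of $[K]$. This gives
\[
D\ge\frac1K\sum_x\psi(r(x)),\qquad\psi(r)=\sum_{j=0}^{K-1}r^{-j}.
\]
The function $\psi$ is strictly convex and strictly decreasing, and the mean of $r(x)$ is at most $t$. So $D=L\psi(t)$ forces $r(x)=t$ for all $x$, and all databases are full.

\emph{Step 2: the equalities hold in each group.}
Now (\ref{eq:a}) and (\ref{eq:c}) give
\begin{equation}\label{eq:d}
\sigma(B)\ge h^\theta(B)\ge|B\cap W_\theta|+\sigma(B\setminus W_\theta)/t.
\end{equation}
Write $W_J=\bigcup_{k\in J}W_k$. Applying (\ref{eq:d}) to remove the messages one at a time, in any order, gives $D\ge L\psi(t)$. Hence (\ref{eq:d}) is tight for $B=W_J$ whenever $\theta\in J$.

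The case $J=[K]$ shows that $\sigma(\overline{W_\theta})=t\,h^\theta(\overline{W_\theta})$. So (\ref{eq:c}) is tight at each step of every ordering of the bits of $\overline{W_\theta}$, and so is (\ref{eq:b}) when $x\in Z_n$. For $B\subseteq\overline{W_\theta}$, it follows that $\sigma(B)=t\,h^\theta(B)$. Adding the bits of $B\cap Z_n$ either first or last also gives
\begin{equation}\label{eq:e}
h^\theta(B\cap Z_n)=h_n(B)=h^\theta(B)-h^\theta(B\setminus Z_n).
\end{equation}
Thus $h^\theta$, and with it $\sigma$, is additive when a subset of $\overline{W_\theta}$ is split along any $Z_n$.

Let $W_{J,S}$ be the bits of $W_J$ stored at exactly the set $S$. Splitting along $Z_1,\ldots,Z_N$ in turn shows that $\sigma(W_J)=\sum_S\sigma(W_{J,S})$ for every $J\subsetneq[K]$. For $\theta\in J$, the outer inequalities in (\ref{eq:d}) for the sets $W_{J,S}$ therefore sum to an equality. Each must be tight, so
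\begin{align}
\sigma(W_{J,S})&=h^\theta(W_{J,S})\notag\\
&=|W_{\theta,S}|+\sigma(W_{J\setminus\{\theta\},S})/t\label{eq:f}
\end{align}
for $\theta\in J\subsetneq[K]$.

Since $K\ge3$, we may take $J=\{k,k'\}$. Then (\ref{eq:f}) shows that $|W_{k,S}|+|W_{k',S}|/t$ is symmetric in $k$ and $k'$. Thus $L_S=|W_{k,S}|$ does not depend on $k$. The sets with $L_S>0$, with weights $w_S=L_S/(\mu L)$, form a weighted placement.

\emph{Step 3: the labels.}
Fix a group $S$. Once the bits outside $W_{k,S}$ are fixed, the answer of database $n$ to a query $q$ partitions the values of $W_{k,S}$ into level sets. Define $X^n_{S,k}(q)$ to be the family of these partitions, indexed by the value of the outside bits. The number
\[
\eta^n_k(q)=H(A_n\mid Q_n=q,\overline{W_{k,S}})
\]
depends only on this label.

Fix a tuple $(q_1,\ldots,q_N)\in\Omega_\theta$, and let $k\ne\theta$ and $n\in S$. By (\ref{eq:e}), $h^\theta(W_{k,S})=h_n(W_{k,S})$. So, given $\overline{W_{k,S}}$, the answer $A_n$ determines all answers. Hence the labels with index $k$ agree across $S$. Call their common entropy $\eta_k$.

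The first equality in (\ref{eq:f}) says that, for each tuple, the answers are independent given $\overline{W_{J,S}}$. For $J=\{\theta,k\}$, their joint conditional entropy is $L_S+\eta_k$, and each of the $t$ members of $S$ contributes at least $\eta_k$. Therefore $\eta_k\le L_S/(t-1)$. By privacy, each query occurs under every $\theta$, so
\begin{equation}\label{eq:g}
\eta^n_k(q)\le L_S/(t-1)\quad\text{for all }n\in S,\ k,\ q.
\end{equation}
For $J=\{\theta\}$, independence gives $\sum_{n\in S}\eta^n_\theta(q_n)=L_S$. By (\ref{eq:g}), at most one term is zero. If two labels with index $\theta$ were equal, the two answers would be conditionally independent and would also determine each other. Both terms would then be zero. So these labels are distinct, and Lemma~\ref{lem:prob} gives $U_n\ge U_0$.
\end{IEEEproof}

\subsection{Large Overlaps Prevent Equality}
\begin{theorem}\label{th:obst}
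Let $K\ge3$. A capacity-achieving scheme has $U>NU_0$ in each of the following cases:
\begin{itemize}
\item[(1)] $t<N<3\lceil t/2\rceil$;
\item[(2)] $t\ge3$, $t\nmid N$, and the groups are the $N$ cyclic intervals of length $t$ or all $t$-subsets of $[N]$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
In case (1) we have $N<2t$. So in both cases $t\nmid N$ and the groups form a connected hypergraph. Suppose $U=NU_0$. By Theorem~\ref{th:conv} and Lemma~\ref{lem:prob}, each $Q_n$ is uniform on $t^{K-1}$ values, and any $K-1$ of its labels in one group determine it. For fixed $\theta$, one query thus determines the other queries in its groups, and by connectivity it determines all queries. Hence every projection $\Omega_\theta\to\Qc_n$ is a bijection.

Let $\Gamma_n$ be the perfect matching between $\Omega_1$ and $\Omega_2$ that joins tuples with the same $n$th query, and let $G_S=\bigcup_{n\in S}\Gamma_n$. Edges of $G_S$ preserve the labels $3,\ldots,K$ of $S$. By Lemma~\ref{lem:prob}, at most $t$ tuples on each side share these labels. The $t$ partners of a tuple in $\Omega_1$ are distinct, because their first labels in $S$ are distinct. So the matchings $\Gamma_n$, $n\in S$, are edge-disjoint, and every component of $G_S$ is a complete bipartite graph with $t$ vertices on each side.

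Put two groups in the same \emph{class} if their graphs are equal. For a class $c$, let $G_c$ be its graph, $V_c$ the union of its groups, and $\alpha_c$ their total weight. We use two facts.

First, a group $S$ with more than $t/2$ members in $V_c$ belongs to $c$. Indeed, the matchings of these members form a regular spanning subgraph of both $G_S$ and $G_c$, of degree greater than $t/2$. Each of its components has more than $t/2$ vertices on each side. So it has the same components as both graphs, and $G_S=G_c$.

Second, fix $\omega\in\Omega_1$ and color each $n\in V_c$ by the partner of $\omega$ in $\Gamma_n$. There are $t$ colors, and each group in $c$ contains each color once. Hence, for every color,
\[
\sum_{n\text{ of that color}}\ \sum_{S\in c:\,S\ni n}w_S=\alpha_c.
\]
If no database of some color lies in a group of another class, then (\ref{eq:w}) shows that $\alpha_c$ is an integer.

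If there is one class, then $N/t=\alpha_c$ is an integer, a contradiction. This settles case (2), where any two groups are linked by a chain of overlaps of size $t-1>t/2$.

In case (1), suppose there are exactly two classes, and let $V=V_1\cap V_2$. By the first fact,
\[
|V|=\sum_Sw_S|S\cap V|\le\frac Nt\cdot\frac t2<t.
\]
Each class then has a color that avoids $V$. So $N/t=\alpha_1+\alpha_2$ is again an integer.

Finally, three groups from different classes pairwise share at most $\lfloor t/2\rfloor$ databases. They cover at least $3t-3\lfloor t/2\rfloor=3\lceil t/2\rceil>N$ databases, which is impossible.
\end{IEEEproof}

For even $t$, the range in case (1) cannot be extended, since $N=3t/2$ satisfies (\ref{eq:cond}). Theorems~\ref{th:exact} and~\ref{th:obst} also show that $NU_0$ is attained for every $N$ when $t=2$, and exactly for $N\notin\{4,5\}$ when $t=3$.

\subsection{The Exact Threshold for Affine Schemes}
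\begin{definition}\label{def:aff}
For prime $t$, a scheme is \emph{affine} if it is obtained by Theorem~\ref{th:conn} from a label system in which the queries are vectors over $\F_t$, each $Q^{[\theta]}$ is uniform on an affine subspace, and each label is an affine $\F_t$-valued function of the query.
\end{definition}

The placement and the message size are unrestricted. The class contains independent copies of the code of \cite{tian}, and also the scheme of Section~\ref{sec:exact} for prime $t$.

We need a lemma about lines. Its proof uses the standard polynomial description of the dual code of an affine plane (see \cite{ak}) and a vanishing argument in the style of Dvir \cite{dvir}.

\begin{lemma}\label{lem:lines}
Let $t$ be prime and $N<t(t-1)$. If a map $\lambda:[N]\to\F_t^d$ sends every group of a weighted placement onto an affine line, then $t\mid N$.
\end{lemma}
\begin{IEEEproof}
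Passing to a basic feasible solution of (\ref{eq:w}), we may assume that there are at most $N$ groups and that their weights are rational. A uniformly random linear map $\F_t^d\to\F_t^2$ collapses a given line with probability $t^{-2}$. Since $N<t^2$, some map collapses none of our lines. So we may assume $d=2$.

Let $w_\ell$ be the total weight of the groups mapped onto the line $\ell$. Then $\sum_\ell w_\ell=N/t$, and $\sum_{\ell\ni z}w_\ell=|\lambda^{-1}(z)|$ for every point $z$. Suppose $t\nmid N$. Then the least common denominator $M$ of the $w_\ell$ is divisible by $t$. The residues $f_\ell=Mw_\ell\bmod t$ are not all zero, and
\begin{equation}\label{eq:dual}
\sum_{\ell\ni z}f_\ell=0\quad\text{in }\F_t\text{, for every }z.
\end{equation}
At least $t$ points lie outside the image of $\lambda$, and $f_\ell=0$ for all lines through such a point. Translate one of these points to the origin.

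For $v\ne0$, let $f(v)=f_\ell$ where $\ell=\{z:v\cdot z=1\}$. Choose $f(0)$ so that $\sum_vf(v)=0$. The function $f$ is nonzero. By (\ref{eq:dual}), it sums to zero on each line $\{v:v\cdot z=1\}$. A line through $0$ is the complement of $t-1$ such lines, so $f$ sums to zero on every line.

It follows that $\sum_vf(v)(av_1+v_2)^j=0$ for all $a\in\F_t$ and $0\le j\le t-1$. This is a polynomial in $a$ of degree less than $t$, and its binomial coefficients are nonzero modulo $t$. Hence
\[
\sum_vf(v)v_1^iv_2^j=0\quad\text{whenever }i+j\le t-1.
\]
Now $f$ is the function given by the polynomial
\[
P(y_1,y_2)=\sum_vf(v)\prod_{i=1}^2\left(1-(y_i-v_i)^{t-1}\right).
\]
Each coefficient of $P$ in total degree at least $t-1$ is a combination of the vanishing sums above. Thus $\deg P\le t-2$.

Each nonzero $z$ outside the image of $\lambda$ gives a line $\{v:v\cdot z=1\}$ on which $f$ vanishes. Since $\deg P<t$, the equation of that line divides $P$. There are at least $t-1$ such lines, so $P=0$, a contradiction.
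\end{IEEEproof}

\begin{theorem}\label{th:aff}
Let $t$ be prime and $K\ge3$. An affine scheme with $U=NU_0$ exists if and only if $t\mid N$ or $N\ge t(t-1)$. In all other cases, every affine scheme has a database with
\[
U_n\ge(1+N^{-2})\,U_0.
\]
\end{theorem}
\begin{IEEEproof}
Existence follows from Section~\ref{sec:exact}. Let $t\nmid N$ and $N<t(t-1)$. Each $Q_n$ is uniform on an affine space, so $U_n=\dim\Qc_n\cdot\log t$. Put $\Delta=\max_n\dim\Qc_n-(K-1)$, and suppose that $\Delta<(K-1)/N^2$.

Pass to a basic feasible solution of (\ref{eq:w}), and then to a connected component whose number of databases is not divisible by $t$. This is a weighted placement with $F\le N$ groups. Only these groups are used below.

Choose an origin in $\Omega_1$, so that it becomes a vector space and the projections $\pi_n:\Omega_1\to\Qc_n$ become linear. Let $Y_S:\Omega_1\to\F_t^{K-1}$ give the common labels $2,\ldots,K$ of $S$, minus their value at the origin. This map is linear, and it is onto by Lemma~\ref{lem:prob}. For $n\in S$, its kernel $R_S$ contains $\ker\pi_n$ with codimension at most $\Delta$.

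Let $R=\sum_SR_S$. Starting from any $S$, list the groups so that each meets an earlier one. Each new kernel raises the dimension of the sum by at most $\Delta$. Hence $\dim Y_S(R)\le(F-1)\Delta$. The $F$ spaces $Y_S(R)$ together contain at most $F(F-1)\Delta<K-1$ unit vectors. So there is $\theta\in\{2,\ldots,K\}$ such that $e_\theta\notin Y_S(R)$ for all $S$.

Take $(q_1,\ldots,q_N)\in\Omega_\theta$. By privacy, there are $\omega_n\in\Omega_1$ with $\pi_n(\omega_n)=q_n$. By the label property, the vectors $Y_S(\omega_n)$, $n\in S$, form a line with direction $e_\theta$. This line is not collapsed modulo $Y_S(R)$. Moreover, $Y_S$ induces an isomorphism from $\Omega_1/R$ to $\F_t^{K-1}/Y_S(R)$. Therefore $n\mapsto\omega_n+R$ sends every group onto a line of $\Omega_1/R$. This contradicts Lemma~\ref{lem:lines}.
\end{IEEEproof}

\section{Discussion and Future Work}
By \cite{woolsey}, all weighted placements are equally good for the download rate. They differ in upload cost. For $t\ge3$, $t\nmid N$ and $N\ge t(t-1)$, the cyclic placement cannot attain the minimum with any retrieval scheme, while the placement of Section~\ref{sec:exact} attains it with no increase in message size. The saving in total upload over independent queries is most visible for $N=t+1$, where Theorem~\ref{th:near} gains a factor of at least $t/(1+1/\log t+1/(K-1))$. When $N$ is much larger than $t^2$, most databases can be put in disjoint groups, and the saving concerns the remaining ones.

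The assumption $K\ge3$ in Theorem~\ref{th:conv} is needed. For $K=2$, $N=t^2$ and $L=t$, let database $(i,j)$ store $a_i$ and $b_j$. The user asks one uniformly chosen database for both of its bits. To retrieve $A$, it asks the other databases with the same $j$ for their sums. To retrieve $B$, it asks those with the same $i$. This achieves capacity with three possible queries per database, whatever the value of $t$.

Several questions remain open. We have not determined $U^*$ exactly when (\ref{eq:cond}) fails. For primes $t\ge5$, we do not know whether a non-affine scheme can attain $NU_0$ with $t\nmid N$ and $3\lceil t/2\rceil\le N<t(t-1)$. We have also not treated non-integer $t$ or worst-case download cost.

\end{document}
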